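# Empirical likelihood for global Fréchet means on closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wilks theorem of Kurisu and Otsu concerns an empirical likelihood that only asks a candidate point to be stationary for the reweighted Fréchet function, so its confidence sets also retain maxima and saddle points. We require in addition that the candidate be a global minimizer, up to a tolerance $\eta_n$. Consider a bounded Lipschitz loss on a closed $m$-dimensional manifold that is almost surely differentiable at a unique mean. Then the chi-squared limit survives with $\eta_n=n^{-1/2}$, whatever the smeariness, and the confidence set shrinks to the mean.

For the squared distance and a positive continuous density, we obtain necessary and sufficient conditions. With zero tolerance, Wilks' theorem holds if and only if the mean is unique, the Hessian is positive definite, and the cut locus of the mean has zero $(m-1)$-dimensional measure. If only the last condition fails, the limit is $\chi^2_m$ plus an independent functional of a Poisson hyperplane process. If that measure is positive and the Fréchet function grows like the $r$-th power of the distance to the mean, $r\ge2$, then Wilks' theorem holds if and only if $n^{r/(2r-3)}\eta_n\to\infty$.

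Keywords: cut locus; empirical likelihood; Fréchet mean; smeariness; Wilks' theorem

## 1 Introduction

Directions, rotations and planar shapes are naturally modelled as points of a closed Riemannian manifold. Their center is usually described by the Fréchet mean, a global minimizer of the expected squared distance. Wald inference for this parameter rests on the central limit theorem of Bhattacharya and Patrangenaru (2005). That theorem breaks down when the Hessian of the Fréchet function is singular, a phenomenon known as smeariness (Eltzner and Huckemann, 2019).

Kurisu and Otsu (2026, Theorem 1) avoid the Hessian by applying empirical likelihood to the first-order condition, and they obtain Wilks' theorem regardless of smeariness. The first-order condition, however, does not identify the mean. If the data have a density, a *maximizer* of the Fréchet function lies in their confidence set with the same limiting probability as the mean. Spurious components appear in two of their data examples and are discarded by inspection.

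This article strengthens their theorem by putting global minimality into the likelihood. We study statistics $\ell_\eta$ indexed by a tolerance $\eta\in[0,\infty]$. Here $\ell_\infty$ is the statistic of Kurisu and Otsu, and $\ell_0$ is the exact nonparametric likelihood ratio for the hypothesis that a point is a Fréchet mean. For bounded Lipschitz losses that are almost surely differentiable at the mean, Theorem 1 gives explicit tolerances $\eta_n\to0$ that preserve the chi-squared limit. The resulting confidence set is contained in theirs, has the same limiting coverage, and concentrates on the Fréchet means.

Our main results concern the squared distance and a continuous density, and they determine how far the tolerance can be reduced. Theorem 2 characterizes Wilks' theorem for $\ell_0$ when the density is positive. Theorem 3 finds the limit law at a unique non-smeary mean. Theorem 4 finds the exact threshold for $\eta_n$ under power growth of the Fréchet function, when the density does not vanish on the hypersurface part of the cut locus. In the non-smeary case, the obstruction comes from the few observations within distance of order $1/n$ of the cut locus. They are negligible in the first-order condition, but they can destroy global minimality, and downweighting them has a likelihood cost of order one.

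Several earlier works are related. Miyazaki (2026) constructs contracting confidence sets for Fréchet mean sets from studentized pairwise risk comparisons with bootstrap calibration, and gives conditions for exact coverage. His statistic treats the comparisons one at a time, whereas a likelihood ratio needs a single distribution that satisfies all of them. Bharath et al. (2024) obtain the limit of the exact ratio on open books, where convexity reduces minimality to first-order conditions. El Barmi (1996) treats finitely many inequality constraints, and Liang and Chen (2023) address multiple roots by adding estimating equations. The idea of a tolerance comes from relaxed Fréchet mean sets (Schötz, 2022; Blanchard and Jaffe, 2025). The contribution of the cut locus to the Hessian is known from Hotz and Huckemann (2015) and Hotz, Le and Wood (2024). To our knowledge, the limit of the exact likelihood ratio in the presence of a cut locus has not been determined before.

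Section 2 collects background. Section 3 gives the Wilks theorems, and Section 4 treats the non-chi-squared limit and the smeary case. Examples and proofs are in the Appendix.

### Notation

Throughout, $\mathcal M$ is a closed (compact, connected, without boundary) smooth Riemannian manifold of dimension $m\ge1$ with distance $d$. Tangent spaces are identified isometrically with $\mathbb R^m$. A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, $\mathcal H^{m-1}$ Hausdorff measure, and $\mathbb P_n$ the empirical measure. We write "w.p.a.1" for "with probability approaching one". The law of the data is fixed. Positive constants $c,C$ may change from line to line but do not depend on $n$.

## 2 Background

### 2.1 Fréchet mean and cut locus

For a loss $\rho(p,x)\ge0$ and a random object $X$, let $F(p)=\mathbb E[\rho(p,X)]$ for $p\in\mathcal M$, and let $\mathcal E$ be the set of minimizers of $F$. For $\mu\in\mathcal E$ and $r\ge2$, we sometimes assume
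$$F(p)-F(\mu)\ge c\,d^r(p,\mu)\quad\text{for all }p\in\mathcal M. \tag{1}$$
The case $r=2$ describes a unique non-smeary mean, while $r>2$ allows smeariness.

The *squared distance loss* is $\rho=d^2/2$ with $X\in\mathcal M$. If $x$ is outside the cut locus $\mathrm{Cut}(\mu)$, then $\rho(\cdot,x)$ is smooth near $\mu$ with gradient $-\log_\mu x$ at $\mu$. We denote its Hessian there by $A(x)$.

A *cleave point* is a point joined to $\mu$ by exactly two minimizing geodesics, along neither of which it is conjugate to $\mu$. Let $\mathcal C$ be the set of cleave points and $\Sigma=\mathrm{Cut}(\mu)\setminus\mathcal C$. We use three known facts.

**(F1)** For the squared distance loss and any law, $\mathbb P\{X\in\mathrm{Cut}(\mu)\}=0$ for every $\mu\in\mathcal E$ (Lytchak and Huckemann, 2025, Theorem 1.4).

**(F2)** The set $\mathcal C$ is a possibly empty smooth hypersurface, relatively open in $\mathrm{Cut}(\mu)$, and the compact set $\Sigma$ satisfies $\mathcal H^{m-1}(\Sigma)=0$ (Hebda, 1987; see also Barden and Le, 1997).

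**(F3)** The cut locus is a Lipschitz image of the unit tangent sphere, so $\mathcal H^{m-1}(\mathrm{Cut}(\mu))<\infty$ (Itoh and Tanaka, 2001).

### 2.2 Empirical likelihood

Let $X_1,\dots,X_n$ be independent copies of $X$, and let $g(x,p)$ be the gradient of $\rho(\cdot,x)$ at $p$. The statistic of Kurisu and Otsu (2026) is
$$\ell(p)=\inf\Big\{-2\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ig(X_i,p)=0\Big\}. \tag{2}$$
We set it to $\infty$ if the constraints are infeasible or some gradient does not exist.

Suppose $Y_i=g(X_i,\mu)$ has mean zero and finite covariance matrix $V$. By Owen (1990; 2001, Chapter 11), $\ell(\mu)\xrightarrow{d}\chi^2_{\operatorname{rank}V}$, where $\chi^2_0=0$. W.p.a.1 the optimal weights are $\hat w_i=\hat u_i/n$, with
$$\hat u_i=(1+\hat\lambda'Y_i)^{-1},\qquad \hat\lambda=O_p(n^{-1/2}),\qquad \max_i|\hat u_i-1|\xrightarrow{p}0. \tag{3}$$
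If $V$ is nonsingular, then $\ell(\mu)=n\bar Y'V^{-1}\bar Y+o_p(1)$, where $\bar Y$ is the sample average.

## 3 Benchmark results

Write $F_w(p)=\sum_iw_i\rho(p,X_i)$. Define $\ell_\eta(p)$ by adding to (2) the constraint
$$F_w(p)\le\inf_qF_w(q)+\eta. \tag{4}$$
This remains a convex program in $w$, and $\ell=\ell_\infty\le\ell_\eta\le\ell_0$. For the squared distance loss and $\eta=0$, the gradient constraint follows from (4), by (F1) applied to the weighted sample. Thus $\ell_0$ is Owen's profile likelihood ratio for the Fréchet mean itself.

**Assumption 1.**

(i) *The loss is bounded and measurable, and $|\rho(p,x)-\rho(q,x)|\le C\,d(p,q)$ for all $p,q,x$.*

(ii) *$\mu\in\mathcal E$, and $\rho(\cdot,X)$ is differentiable at $\mu$ almost surely.*

Part (i) covers all powers of the distance with exponent at least one, and hence the Fréchet median. For the squared distance loss, (F1) shows that the assumption holds for every law and every $\mu\in\mathcal E$. Under Assumption 1, $Y_i$ is bounded, and it has mean zero by dominated convergence. Let $CS_n=\{p:\ell_{\eta_n}(p)\le\chi^2_{m,1-\alpha}\}$ for a level $\alpha\in(0,1)$.

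**Theorem 1.** *Let Assumption 1 and one of the following conditions hold:*

(a) *$\sqrt n\,\eta_n\to\infty$;*

(b) *$\mathcal E=\{\mu\}$ and $\liminf\sqrt n\,\eta_n>0$;*

(c) *$\rho$ is the squared distance loss, (1) holds for some $r\ge2$, and $n^{r/(2r-3)}\eta_n\to\infty$.*

*Then $\ell_{\eta_n}(\mu)=\ell(\mu)$ w.p.a.1, so that $\ell_{\eta_n}(\mu)\xrightarrow{d}\chi^2_{\operatorname{rank}V}$. Moreover, Assumption 1 and $\eta_n\to0$ imply $\sup_{p\in CS_n}d(p,\mathcal E)\xrightarrow{p}0$.*

In particular, the choice $\eta_n=n^{-1/2}$ works for every unique mean, with no knowledge of its smeariness.

**Remark 1.** [General descriptor spaces] A version without rates holds under Assumption 1 of Kurisu and Otsu (2026). There the loss is only continuous and the space need not be compact, but the sample means $\mu_n$ are consistent. We take it as understood that $\mu_n$ exists, $F(\mu)<\infty$ and $\mathbb E[Y_1]=0$. For each neighborhood $N$ of $\mu$, w.p.a.1,
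$$\inf_qF_{\hat w}(q)\ge(\min_i\hat u_i)\,\mathbb P_n\rho(\mu_n,\cdot)\ge(\min_i\hat u_i)\,\mathbb P_n\inf_{q\in N}\rho(q,\cdot).$$
The probability limit of the right side increases to $F(\mu)$ as $N$ shrinks, and $F_{\hat w}(\mu)\xrightarrow{p}F(\mu)$. Hence $\ell_\eta(\mu)=\ell(\mu)$ w.p.a.1 for every fixed $\eta>0$.

We next turn to zero tolerance.

**Assumption 2.** *$\rho$ is the squared distance loss, $\mu\in\mathcal E$, and $X$ has a continuous density $f$ with respect to Riemannian volume.*

Under this assumption $V$ is nonsingular. For $z\in\mathcal C$, let $\gamma_1,\gamma_2:[0,1]\to\mathcal M$ be the two minimizing geodesics from $\mu$ to $z$, and put
$$a(z)=\dot\gamma_2(0)-\dot\gamma_1(0)\ne0,\qquad b(z)=\|\dot\gamma_2(1)-\dot\gamma_1(1)\|>0.$$
Define a symmetric measure $\nu$ on $\mathbb R^m$ by
$$\int\varphi\,d\nu=\int_{\mathcal C}\{\varphi(a(z))+\varphi(-a(z))\}\frac{f(z)}{b(z)}\,d\mathcal H^{m-1}(z). \tag{5}$$
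Thus $\nu=0$ exactly when $f$ vanishes on $\mathcal C$. The time-one geodesic flow is bi-Lipschitz on bounded sets, so $\|a(z)\|\le Cb(z)$. By (F3), $\int\|a\|\,d\nu<\infty$.

Let $A=\mathbb E[A(X)]$ and $H=A-\frac12\int aa'\,d\nu$. Lemmas 3 and 4 show that $A$ is finite and that $H$ is the Hessian of $F$, in the sense that
$$F(\exp_\mu v)-F(\mu)=\tfrac12v'Hv+o(\|v\|^2). \tag{6}$$
This is the formula of Hotz, Le and Wood (2024) in our notation. By compactness, (1) holds with $r=2$ if and only if $\mathcal E=\{\mu\}$ and $H$ is positive definite.

**Theorem 2.** *Let Assumption 2 hold with $f>0$ on $\mathcal M$. Then $\ell_0(\mu)\xrightarrow{d}\chi^2_m$ if and only if*
$$\mathcal E=\{\mu\},\qquad H\text{ is positive definite},\qquad \mathcal H^{m-1}(\mathrm{Cut}(\mu))=0.$$

**Remark 2.** [A topological obstruction] A closed $\mathcal H^{m-1}$-null set has dense complement and disconnects no connected open set, so every loop can be deformed to avoid it. The complement of $\mathrm{Cut}(\mu)$ is contractible. The last condition of Theorem 2 therefore forces $\mathcal M$ to be simply connected. On circles, tori, real projective spaces and $SO(3)$, Wilks' theorem for $\ell_0$ fails for every metric and every positive continuous density.

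## 4 Generalizations

### 4.1 Limit law at a non-smeary mean

Let $\Pi=\{(a_j,\tau_j)\}$ be a Poisson process on $\mathbb R^m\times(0,\infty)$ with intensity $\nu(da)\,d\tau$. Since $\int\|a\|\,d\nu<\infty$, each ball meets only finitely many of the hyperplanes $\{t:a_j't=\tau_j\}$. With $J(u)=2(u-1-\log u)$, define for $\theta\ge0$
$$\Lambda_\theta=\inf\Big\{\sum_jJ(u_j):\ u_j>0,\ \ \tfrac12t'At-\sum_ju_j(a_j't-\tau_j)_+\ge-\theta\ \text{ for all }t\in\mathbb R^m\Big\}. \tag{7}$$

**Theorem 3.** *Let Assumption 2 hold, let (1) hold with $r=2$, and let $n^2\eta_n\to\theta\in[0,\infty)$. Then:*

(i) *$\ell_{\eta_n}(\mu)\xrightarrow{d}\chi^2_m+\Lambda_\theta$, where the summands are independent and $\Lambda_\theta<\infty$ almost surely;*

(ii) *$\Lambda_\theta=0$ almost surely if and only if $\nu=0$;*

(iii) *$\mathbb P\{\Lambda_0=0\}=\det H/\det A$.*

**Remark 3.** [Coverage] Suppose that the conditions of Theorem 3 hold with $\nu\ne0$ and $\eta_n=0$. Then the limiting coverage of $CS_n$ is strictly below $1-\alpha$ at every level, and it is at least $(1-\alpha)\det H/\det A$.

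### 4.2 Sharp tolerance under smeariness

The next result shows that condition (c) of Theorem 1 cannot be weakened.

**Theorem 4.** *Let Assumption 2 hold with $\nu\ne0$. Suppose that, for some $r\ge2$,*
$$c\,d^r(p,\mu)\le F(p)-F(\mu)\le C\,d^r(p,\mu)\quad\text{for all }p\in\mathcal M.$$
*Then $\ell_{\eta_n}(\mu)\xrightarrow{d}\chi^2_m$ if and only if $n^{r/(2r-3)}\eta_n\to\infty$. If $r>2$ and $n^{r/(2r-3)}\eta_n\to0$, then $\ell_{\eta_n}(\mu)\xrightarrow{p}\infty$.*

## 5 Conclusion

Under Assumption 1, global minimality can be added to the empirical likelihood with a vanishing tolerance. This removes spurious stationary points and leaves the limiting coverage unchanged. For the squared distance and a continuous density, Theorems 2–4 describe when the tolerance is needed and what happens without it. All results are pointwise in the underlying law. For smeary means with $\nu=0$, we prove only that the tolerance of Theorem 1(c) is sufficient, and a smaller one may suffice.

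## A Appendix

### A.1 Examples

**Example 1.** [Spheres and planar shapes] On $\mathbb S^m$ with $m\ge2$, and on Kendall's planar shape spaces (complex projective spaces), the cut locus has codimension at least two. For a positive continuous density, $\ell_0$ therefore obeys Wilks' theorem exactly when the mean is unique and $H$ is positive definite.

**Example 2.** [Circle] On $\mathbb R/2\pi\mathbb Z$ with $\mu=0$, we have $A=1$ and $|a|=b=2\pi$. Theorem 3(iii) gives $\mathbb P\{\Lambda_0=0\}=1-2\pi f(\pi)$.

The second derivative of $F$ is $\ddot F(t)=1-2\pi f(t+\pi)$. Given $r\ge2$, put $\varphi(t)=\epsilon|\sin(t/2)|^r$ and $f(t+\pi)=\{1-\ddot\varphi(t)\}/(2\pi)$. For small $\epsilon>0$ this is a positive continuous density with $F-F(0)=\varphi$. Thus every exponent in Theorem 4 occurs.

### A.2 Auxiliary lemmas

Assumption 1 is in force throughout. Let $\mathcal D=\{v:\|v\|=d(\mu,\exp_\mu v)\}$. This set contains a neighborhood of the origin and is mapped onto $\mathcal M$ by $\exp_\mu$. Define
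$$\psi(v,x)=\rho(\exp_\mu v,x)-\rho(\mu,x)-v'g(x,\mu),\qquad \Psi(v)=\mathbb E[\psi(v,X)]=F(\exp_\mu v)-F(\mu)\ge0.$$
In terms of $u_i=nw_i>0$, the constraints defining $\ell_{\eta_n}(\mu)$ are
$$\sum_iu_i=n,\qquad \sum_iu_iY_i=0,\qquad \frac1n\sum_iu_i\psi(v,X_i)\ge-\eta_n\quad(v\in\mathcal D). \tag{8}$$
Call such a vector $u$ *feasible*. Put $R_n=\ell_{\eta_n}(\mu)-\ell(\mu)$ and $\kappa_n=1+\sqrt n\max_i|\hat u_i-1|$. By (3) and the boundedness of $Y_i$, we have $\kappa_n=O_p(1)$.

**Lemma 1.** (i) *W.p.a.1, $R_n$ is the infimum of $\sum_iJ(u_i/\hat u_i)$ over feasible $u$, and this sum is at least $c\min\{\|u-\hat u\|^2,\|u-\hat u\|\}$.*

(ii) *Let $\zeta\in\mathbb R^n$ be random, and suppose that every feasible $u$ satisfies $\zeta'u\le\beta_n$. Then w.p.a.1, $R_n\ge c\min(y^2,y)$, where $y=(\zeta'\hat u-\beta_n)_+/\|\zeta\|$ and $0/0=0$.*

(iii) *If in addition $\|\zeta\|=O_p(1)$ and $\liminf\mathbb P\{\zeta'\hat u>\beta_n+1\}>0$ along a subsequence, then $\ell_{\eta_n}(\mu)$ does not converge in law to $\chi^2_{\operatorname{rank}V}$.*

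*Proof.* For feasible $u$ we have $\sum_iu_i/\hat u_i=\sum_iu_i(1+\hat\lambda'Y_i)=n$. Hence
$$\sum_iJ(u_i/\hat u_i)=-2\sum_i\log u_i-\ell(\mu).$$
The bound in (i) follows from $J(1+z)\ge cz^2/\max(1,|z|)$ and the fact that $\hat u_i\in[1/2,2]$ for all $i$ w.p.a.1. The Cauchy–Schwarz inequality gives $\|u-\hat u\|\ge y$, which proves (ii).

In (iii), part (ii) shows that $R_n$ does not tend to zero in probability. If the two statistics had the same limit law, the nonnegative variable $e^{-\ell(\mu)}-e^{-\ell_{\eta_n}(\mu)}$ would have mean tending to zero. Since $\ell(\mu)$ is tight, this would force $R_n\xrightarrow{p}0$. ∎

For the squared distance loss we need the standard semiconcavity inequality. Let $\gamma:[0,1]\to\mathcal M$ be a minimizing geodesic. Choose $k\ge3$ so that $\operatorname{diam}(\mathcal M)/k$ is less than half the injectivity radius. The triangle and Cauchy–Schwarz inequalities give
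$$\rho(p,x)\le k\rho(p,\gamma(\tfrac1k))+\tfrac{k}{k-2}\rho(\gamma(\tfrac1k),\gamma(1-\tfrac1k))+k\rho(\gamma(1-\tfrac1k),x),$$
with equality at $(\gamma(0),\gamma(1))$. Near that pair the right side has uniformly bounded second derivatives. Hence, using a local chart for $x$, for $v,v_1$ in a fixed small ball,
$$\rho(\exp_\mu(v+v_1),x+y)\le\rho(\exp_\mu v,x)+\tilde g'v_1+\tilde\xi'y+C_0(\|v_1\|^2+\|y\|^2). \tag{9}$$
Here $\tilde g$ and $\tilde\xi$ are the coordinate covectors of $-\dot\gamma(0)$ and $\dot\gamma(1)$, for any minimizing geodesic $\gamma$ from $\exp_\mu v$ to $x$. In particular, $\phi_x(v)=C_0\|v\|^2-\psi(v,x)$ is convex and nonnegative on a fixed ball about the origin, and $\psi(v,x)\le C\|v\|^2$ on $\mathcal D$.

For $0<s\le\operatorname{diam}\mathcal M$, let
$$Z_n(s)=\sup_{\|v\|\le s}\big\{|\mathbb P_n\psi(v,\cdot)-\Psi(v)|+n^{-1/2}\mathbb P_n|\psi(v,\cdot)|\big\}.$$
If $\kappa\ge1$ and $\max_i|u_i-1|\le\kappa n^{-1/2}$, then
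$$\frac1n\sum_iu_i\psi(v,X_i)\ge\Psi(v)-\kappa Z_n(\|v\|). \tag{10}$$

**Lemma 2.** *We have $\mathbb E[Z_n(s)]\le Csn^{-1/2}$. For the squared distance loss, the following also hold.*

(i) *On $\{\|v\|\le s\}$, the function $\psi(\cdot,x)$ has a Lipschitz constant $L_s(x)\le C$ with $\mathbb E[L_s(X)]\le Cs$.*

(ii) *$\mathbb E[Z_n(s)]\le Cs^{3/2}n^{-1/2}$, and $\mathbb E[\sup_{s\ge s_*}Z_n(s)/s^r]\le Cs_*^{3/2-r}n^{-1/2}$ for $r\ge2$.*

*Proof.* Suppose $L_s$ is any such Lipschitz bound. The class $\{\psi(v,\cdot):\|v\|\le s\}$ has envelope $sL_s$. Its $L^2$ bracketing number at radius $\epsilon s\|L_s\|_2$ is at most $(C/\epsilon)^m$ for $\epsilon\le1$. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2) gives
$$\mathbb E[Z_n(s)]\le Cs\|L_s\|_2\,n^{-1/2}.$$
A constant $L_s$ proves the first claim, and also proves (i) for $s$ bounded away from zero.

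For small $s$, let $\Phi(x)$ be the sum of $\phi_x$ over the $2m$ points at distance $2\sqrt m\,s$ from the origin on the coordinate axes. By convexity, $0\le\phi_x\le\Phi(x)$ on the ball of radius $2s$. We may therefore take $L_s=\Phi/s+2C_0s$. The Lipschitz condition gives $\Phi\le Cs$, and $\Psi\ge0$ gives $\mathbb E[\Phi(X)]\le Cs^2$. This proves (i) and shows that $\|L_s\|_2\le Cs^{1/2}$. The first bound in (ii) follows. Summing it over the scales $2^js_*$ gives the second. ∎

The next lemma controls the conjugate and multiple cut points. Let $U_\delta=\{x:d(x,\Sigma)<\delta\}$ and $\psi_{ni}(t)=n\psi(t/n,X_i)$.

**Lemma 3.** *Under Assumption 2, $\mathbb E\|A(X)\|^{3/2}<\infty$, and for all $K,\epsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\Big\{\sup_{0<\|t\|\le K}\|t\|^{-2}\sum_{i:X_i\in U_\delta}|\psi_{ni}(t)|>\epsilon\Big\}=0.$$

*Proof. Step 1: reduction to the single function $h=\rho(\mu,\cdot)$.* Split $\mathcal M$ into finitely many Borel sets, each relatively compact in a small coordinate ball, and work in one of them, $S$. Let $x\in S\setminus\mathrm{Cut}(\mu)$ and let $v$ be small. Write $g=g(x,\mu)$ and $\xi=\nabla h(x)$. Taking $v_1=-v$ in (9) gives
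$$h(x+y)-h(x)-\xi'y\le\psi(v,x)+(g-\tilde g)'v+(\tilde\xi-\xi)'y+C_0(\|v\|^2+\|y\|^2).$$
The geodesics from $\mu$ and from $\exp_\mu v$ both end at $x$, and the backward geodesic flow is Lipschitz. Hence $\|g-\tilde g\|\le C_1\|\xi-\tilde\xi\|$. Take $y$ of length $C_1\|v\|$ in the direction $\xi-\tilde\xi$, or $y=0$ if $\xi=\tilde\xi$. The two linear terms on the right then have a nonpositive sum, so
$$\inf_{\|y\|\le C_1\|v\|}\{h(x+y)-h(x)-\nabla h(x)'y\}-C\|v\|^2\le\psi(v,x)\le C\|v\|^2. \tag{11}$$

*Step 2: the moment bound.* Let $v\to0$ in (11). Since the Hessian of $h$ is bounded above, we get $\|A(x)\|\le C(1+|\Delta h(x)|)$, where $\Delta$ is the Laplace–Beltrami operator.

In polar coordinates $x=\exp_\mu(te)$, the volume element is $j(t,e)t^{m-1}dt\,de$. The function $j$ is smooth and is positive before the cut time, and $\Delta h=m+t\,\partial_tj/j$. The upper bound on $\Delta h$ gives $t|\partial_tj|\le Cj-t\,\partial_tj$. Therefore
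$$|\Delta h-m|^{3/2}jt^{m-1}\le Ct|\partial_tj|\,j^{-1/2}\le C\{C\sqrt j-2t\,\partial_t\sqrt j\}.$$
By integration by parts, the integral of the right side up to the cut time is bounded uniformly in $e$. Since $f$ is bounded, the moment bound follows.

*Step 3: domination by a measure.* By (9), $\phi_0(x)=C_0\|x\|^2-h(x)$ is convex in the chart. Let $\omega$ be its distributional Euclidean Laplacian plus Lebesgue measure, on a compact neighborhood of $S$. Since $\phi_0$ is Lipschitz, $\omega(B(x,s))\le Cs^{m-1}$ for small balls $B(x,s)$. Thus (F2) gives $\omega(\Sigma)=0$, and $\omega(U_{2\delta})\to0$ as $\delta\to0$.

Let $\phi\ge0$ be $\phi_0$ minus its tangent plane at $x$. Let $\bar\phi(t)$ be the mean of $\phi$ over the sphere of radius $t$ about $x$. This function is convex and vanishes at zero. By the divergence theorem, its derivative is at most $Ct^{1-m}\omega(B(x,t))$ for almost every $t$. Hence $\bar\phi(2s)\le Cs^{2-m}\omega(B(x,3s))$. Jensen's inequality on balls of radius $s$ gives $\sup_{B(x,s)}\phi\le2^m\bar\phi(2s)$. Together with (11), this yields
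$$|\psi(v,x)|\le C\|v\|^{2-m}\,\omega(B(x,3C_1\|v\|)). \tag{12}$$

*Step 4: a maximal inequality.* We use the transference argument familiar from Wiener's maximal ergodic theorem. Place the chart in a flat torus. The observations in $S$ have a bounded conditional density. By rejection sampling, they can be realized w.p.a.1 as a subset of independent uniform points $T_1,\dots,T_N$ on the torus, with $N\le Cn$ and $C$ independent of $\delta$.

Let $\omega_\delta$ be the restriction of $\omega$ to $U_{2\delta}$. The random measure $\Omega(\cdot)=\sum_{j\le N}\omega_\delta(T_j+\cdot)$ has a translation-invariant law and total mass $N\omega(U_{2\delta})$. Averaging over the center of the balls and applying the weak $(1,1)$ Hardy–Littlewood inequality gives
$$\mathbb P\Big\{\sup_{s>0}s^{-m}\Omega(B(0,s))>\lambda n\Big\}\le C\omega(U_{2\delta})/\lambda.$$
For large $n$, $x\in U_\delta$ and $\|v\|\le K/n$, the ball in (12) lies in $U_{2\delta}$. The contribution of $S$ to the supremum in the lemma is then at most $Cn^{-1}\sup_ss^{-m}\Omega(B(0,s))$. Sum over the finitely many sets $S$ and let $\delta\to0$. ∎

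Define $G(t)=\frac12t'At-\sum_j(a_j't-\tau_j)_+$. Let $\Pi_K$ be the finite set of points of $\Pi$ with $\tau\le2K\|a\|$.

**Lemma 4.** *Let Assumption 2 hold and fix $K>0$. There are random index sets $\mathcal I_n$, marks $\Pi_n=\{(a_i,\tau_i):i\in\mathcal I_n\}$ and variables $e_n\xrightarrow{p}0$ with the following properties.*

(i) *$(\sqrt n\,\bar Y,\Pi_n)\xrightarrow{d}(N(0,V),\Pi_K)$ with independent components, where $\Pi_n$ converges as a finite configuration.*

(ii) *For all $u\in\mathbb R^n$ and $\|t\|\le K$,*
$$\Big|\sum_{i=1}^nu_i\psi_{ni}(t)-\tfrac12t'At+\sum_{i\in\mathcal I_n}u_i(a_i't-\tau_i)_+\Big|\le e_n(1+\|u-\mathbf 1\|)\|t\|^2.$$

*Consequently, $\sum_i\psi_{ni}(t)\xrightarrow{d}G(t)$ for each $t$, and (6) holds.*

*Proof.* Let $z\in\mathcal C$. By the inverse function theorem, its two geodesics extend to smooth families near $(\mu,z)$, with energies $\rho_1,\rho_2$. Limits of minimizing geodesics are minimizing, so $\rho=\min(\rho_1,\rho_2)$ near $(\mu,z)$. For $x$ near $z$, label the branches so that $\tau(x)=\rho_2(\mu,x)-\rho_1(\mu,x)\ge0$, and put $a(x)=\nabla_p(\rho_1-\rho_2)(\mu,x)$. Then
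$$\psi(v,x)=\min\{\psi_1(v,x),\ \tau(x)-a(x)'v+\psi_2(v,x)\}, \tag{13}$$
where $\psi_1,\psi_2=O(\|v\|^2)$ are the Taylor remainders of the branches. As $x\to z$ from the two sides of $\mathcal C$, we have $a(x)\to\pm a(z)$ and $\|\nabla\tau(x)\|\to b(z)$.

Fix $\delta$ with $\mathcal H^{m-1}(\mathcal C\cap\partial U_\delta)=0$. By (F3), this excludes only countably many values. The unordered pairs of branches patch together on a neighborhood $O$ of the compact set $\mathrm{Cut}(\mu)\setminus U_\delta$. We may choose $O$ so that the derivatives of the branches are bounded and $\|a(x)\|$ is bounded away from zero. Let $\mathcal I_n$ consist of those $i$ with
$$X_i\in O\setminus U_\delta,\qquad n\tau(X_i)\le2K\|a(X_i)\|,$$
and set $(a_i,\tau_i)=(a(X_i),n\tau(X_i))$.

Let $\nu_\delta$ be defined by (5) with $\mathcal C\setminus U_\delta$ in place of $\mathcal C$. By the coarea formula and the continuity of $f$, the mean measure of $\Pi_n$ converges weakly to $\nu_\delta(da)\,d\tau$ restricted to $\{\tau\le2K\|a\|\}$. The binomial process $\Pi_n$ thus has the corresponding Poisson limit. Given the marked observations, the others are independent draws from the law of $X$ conditioned on an event of probability $1-O(1/n)$. The conditional central limit theorem gives (i) with $\nu_\delta$ in place of $\nu$.

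For (ii), divide the observations into three groups.

- If $i\in\mathcal I_n$, then (13) gives $|\psi_{ni}(t)+(a_i't-\tau_i)_+|\le C_\delta\|t\|^2/n$. There are $O_p(1)$ such indices.
- If $i\notin\mathcal I_n$ and $X_i\notin U_\delta$, then for large $n$ a single smooth branch is active on $\|v\|\le K/n$. Hence $\psi_{ni}(t)=t'A(X_i)t/(2n)+O(\|t\|^3/n^2)$ uniformly, with $\|A(X_i)\|\le C_\delta$. These terms sum to $\frac12t'\mathbb E[A(X)1\{X\notin U_\delta\}]t+o_p(1)\|t\|^2$. Inserting the weights changes the sum by at most $C_\delta n^{-1/2}\|u-\mathbf 1\|\|t\|^2$.
- The terms with $X_i\in U_\delta$ are controlled by Lemma 3, since $|u_i|\le1+\|u-\mathbf 1\|$.

As $\delta\to0$, we have $\mathbb E[A(X)1\{X\notin U_\delta\}]\to A$ and $\int\|a\|\,d(\nu-\nu_\delta)\to0$. Taking $\delta=\delta_n\to0$ slowly enough proves (i) and (ii).

The choice $u=\mathbf 1$ gives $\sum_i\psi_{ni}(t)\xrightarrow{d}G(t)$. By Lemma 2(i), these sums have bounded second moments. Hence their means converge:
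$$n^2\Psi(t/n)\to\mathbb E[G(t)]=\tfrac12t'At-\tfrac12\int(a't)_+^2\,d\nu=\tfrac12t'Ht.$$
The functions on the left are uniformly Lipschitz on balls, again by Lemma 2(i). The convergence is therefore locally uniform, which gives (6). ∎

We also record a simple consequence of the definition of $G$:
$$\text{if }\nu\ne0,\text{ then for some }t\text{ the law of }G(t)\text{ is unbounded below.} \tag{14}$$
Indeed, choose $t$ with $\nu\{a:a't>2\}>0$. The number of points with $a_j't>2$ and $\tau_j<1$ is Poisson with positive mean, and each such point lowers $G(t)$ by at least one.

### A.3 Proof of Theorem 1

Let $\Gamma_n=F_{\hat w}(\mu)-\inf_qF_{\hat w}(q)$. It suffices to show that $\Gamma_n\le\eta_n$ w.p.a.1, because $\hat u$ is then feasible. By (10),
$$\Gamma_n\le\sup_{v\in\mathcal D}\{\kappa_nZ_n(\|v\|)-\Psi(v)\}.$$
Since $\Psi\ge0$, Lemma 2 gives $\Gamma_n=O_p(n^{-1/2})$. This settles case (a).

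In case (b), fix $s>0$. The function $\Psi$ is bounded away from zero on $\{v\in\mathcal D:\|v\|\ge s\}$, so $\Gamma_n\le\kappa_nZ_n(s)$ w.p.a.1. As $\mathbb E[\sqrt nZ_n(s)]\le Cs$ and $s$ is arbitrary, $\Gamma_n=o_p(n^{-1/2})$.

In case (c), let $s_n=n^{-1/(2r-3)}$. Lemma 2(ii) gives $\mathbb E[\sup_{s\ge Ks_n}Z_n(s)/s^r]\le CK^{3/2-r}$. By (1), the vectors with $\|v\|\ge Ks_n$ contribute nonpositive values, except on an event whose limiting probability tends to zero as $K\to\infty$. Outside that event,
$$\Gamma_n\le\kappa_nZ_n(Ks_n)=O_p(s_n^{3/2}n^{-1/2}).$$
Thus $\Gamma_n=O_p(n^{-r/(2r-3)})$.

Finally, each $p\in CS_n$ has weights satisfying (4) with $-2\sum_i\log(nw_i)\le\chi^2_{m,1-\alpha}+1$. Pinsker's inequality gives $\sum_i|w_i-1/n|\le Cn^{-1/2}$. Therefore
$$\sup_{p\in CS_n}\{F(p)-F(\mu)\}\le\eta_n+Cn^{-1/2}+2\sup_q|\mathbb P_n\rho(q,\cdot)-F(q)|.$$
If $\eta_n\to0$, the right side tends to zero in probability by the uniform law of large numbers. Continuity of $F$ and compactness of $\mathcal M$ complete the proof. ∎

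### A.4 Proof of Theorem 2

Since $f>0$, fact (F2) shows that $\mathcal H^{m-1}(\mathrm{Cut}(\mu))=0$ if and only if $\nu=0$. Sufficiency thus follows from (6) and Theorem 3, whose proof does not use Theorem 2. For necessity, suppose $\ell_0(\mu)\xrightarrow{d}\chi^2_m$.

*Step 1: $\nu=0$.* Otherwise take $t$ as in (14) and put $\zeta_i=-\psi_{ni}(t)$. For large $n$, feasible vectors satisfy $\zeta'u\le0$. By Lemma 2(i), $\sum_i|\zeta_i|=O_p(1)$. Hence $\|\zeta\|=O_p(1)$ and $\zeta'\hat u\xrightarrow{d}-G(t)$. This contradicts Lemma 1(iii). Thus $\nu=0$ and $H=A$.

*Step 2: a binding constraint.* Suppose one of the other two conditions fails. If there is a second mean $\mu_1$, put $W=\rho(\mu_1,X)-\rho(\mu,X)$. Otherwise $e'Ae=0$ for some unit vector $e$, and we put $W=e'A(X)e$.

In both cases $\mathbb E[W]=0$, $W\le C$ and $\mathbb E|W|^{3/2}<\infty$, by Lemma 3. Every feasible $u$ satisfies $\sum_iu_iW_i\ge0$; in the second case this is the second-order condition for a minimum. As the observation approaches $\mu$, its score tends to zero while $W$ has a positive limit. Since $f>0$, the variable $W$ is not almost surely a linear function of the score.

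*Step 3: finite variance.* Let $W_i^\perp$ be the residual from the $L^2$ projection of $W_i$ on the coordinates of $Y_i$. It has mean zero and variance $\sigma^2>0$. Put $\zeta_i=-W_i^\perp/\sqrt n$. Then $\zeta'u\le0$ for feasible $u$, and $\|\zeta\|\xrightarrow{p}\sigma$. Since $\hat u_i=1-\hat\lambda'Y_i+O_p(1/n)$ uniformly and $\mathbb E[Y_iW_i^\perp]=0$, we have $\zeta'\hat u\xrightarrow{d}N(0,\sigma^2)$. This contradicts Lemma 1(iii).

*Step 4: infinite variance.* The function $Q(x)=\mathbb E(-W-x)_+$ is positive and is $O(x^{-1/2})$. Its derivative is $-\mathbb P\{W<-x\}$ almost everywhere. There must be a sequence $x\to\infty$ along which
$$Q(x)\le4x\,\mathbb P\{W<-x\},$$
since otherwise integrating the logarithmic derivative would give $Q(x)\ge cx^{-1/4}$ for large $x$.

Along this sequence, put $\zeta_i=\min(-W_i/x,1)$ and $n=\lfloor1/\mathbb E[\zeta_1^2]\rfloor\to\infty$. Feasible vectors satisfy $\zeta'u\le0$, and
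$$-C/x\le\zeta_i\le1,\qquad n\mathbb E[\zeta_1^2]\to1,\qquad -4\le n\mathbb E[\zeta_1]\le0.$$
Infinite variance gives $x^2\mathbb E[\zeta_1^2]\to\infty$, so $\zeta'(\hat u-\mathbf 1)=O_p(\sqrt n/x)=o_p(1)$.

The sums $\sum_i\zeta_i$ have bounded fourth moments. A subsequence therefore converges to an infinitely divisible law with variance one and no negative jumps. An infinitely divisible law that is bounded above has no Gaussian part and no positive jumps (Sato, 1999, Section 24). Our limit is nondegenerate, so it must be unbounded above. As $\|\zeta\|=O_p(1)$, this again contradicts Lemma 1(iii). ∎

### A.5 Proof of Theorem 3

By (1) and (6), $H$ is positive definite, and hence so is $A$. We first show that, almost surely,
$$G(t)=\tfrac12t'Ht+o(\|t\|^2)\quad\text{as }\|t\|\to\infty. \tag{15}$$
For fixed $t$, the sum $\sum_j(Ra_j't-\tau_j)_+$ is nondecreasing in $R>0$. It has mean $R^2t'(A-H)t/2$ and variance $O(R^3)$. Chebyshev's inequality and the Borel–Cantelli lemma along $R=k^2$, followed by monotonicity, give a strong law. Convexity in $t$ makes the convergence uniform on the unit sphere, which proves (15).

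**Proof of (i).** For a finite configuration $\pi$ and a positive definite matrix $B$, let $\Lambda^K(\pi,\theta,B)$ be the value of (7) with $\pi,B$ in place of $\Pi,A$ and with the constraint imposed only for $\|t\|\le K$. We may require $u_j\le1$, since replacing $u_j$ by $\min(u_j,1)$ preserves the constraint and does not increase the cost.

This value is finite and continuous in $(\pi,\theta,B)$. Indeed, all $\tau_j>0$, so the sum of positive parts vanishes near the origin. Away from the origin, $\theta+t'Bt/2$ is bounded below by a positive constant. Thus sufficiently small weights satisfy the constraint. Moreover, weights that satisfy it for one parameter value do so for nearby values after multiplication by a factor $1-o(1)$, and this raises the cost by at most $o(1)$.

Let $\theta_n=n^2\eta_n$, and choose constants $\epsilon_n\to0$ with $e_n/\epsilon_n\xrightarrow{p}0$. Put $\Lambda_n^\pm=\Lambda^K(\Pi_n,\theta_n,A\pm\epsilon_nI_m)$. By Lemma 4(i) and continuity, $\Lambda_n^--\Lambda_n^+\xrightarrow{p}0$ and
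$$(\ell(\mu),\Lambda_n^+)\xrightarrow{d}(\chi^2_m,\Lambda^K(\Pi_K,\theta,A)), \tag{16}$$
with independent components.

*Lower bound.* Fix $x>0$, and consider feasible $u$ with $\sum_iJ(u_i/\hat u_i)\le x$. By Lemma 1(i), $\|u-\mathbf 1\|=O_p(1)$ uniformly over such $u$. By Lemma 4(ii), w.p.a.1 the weights $(u_i)_{i\in\mathcal I_n}$ satisfy the constraint defining $\Lambda_n^+$. Therefore
$$\sum_{i=1}^nJ(u_i/\hat u_i)\ge\sum_{i\in\mathcal I_n}J(u_i)-o_p(1)\ge\Lambda_n^+-o_p(1).$$
Since $x$ is arbitrary and $\Lambda_n^+$ is tight, $R_n\ge\Lambda_n^+-o_p(1)$.

*Upper bound.* For $i\in\mathcal I_n$, take optimal weights $u_i\le1$ for $\Lambda_n^-$. Write $\tilde Y_i=(1,Y_i')'$. For $i\notin\mathcal I_n$, set
$$u_i=\hat u_i+\tilde Y_i'\Big(\sum_{j\notin\mathcal I_n}\tilde Y_j\tilde Y_j'\Big)^{-1}\sum_{j\in\mathcal I_n}(\hat u_j-u_j)\tilde Y_j.$$
The correction is $O_p(1/n)$ uniformly in $i$. Thus w.p.a.1 the weights are positive and satisfy the two equalities in (8). Also $\|u-\mathbf 1\|=O_p(1)$ and $\sum_iJ(u_i/\hat u_i)=\Lambda_n^-+o_p(1)$.

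By Lemma 4(ii), w.p.a.1 the inequality in (8) holds for $\|v\|\le K/n$. For the remaining $v\in\mathcal D$, apply (10) with the weights on $\mathcal I_n$ replaced by one. Using (1) and $\psi\le C\|v\|^2$, we obtain w.p.a.1
$$\frac1n\sum_iu_i\psi(v,X_i)\ge c\|v\|^2-(\kappa_n+1)Z_n(\|v\|)-C|\mathcal I_n|\,\|v\|^2/n.$$
Lemma 2(ii) gives $\mathbb E[\sup_{s\ge K/n}Z_n(s)/s^2]\le CK^{-1/2}$. Hence $u$ is feasible outside an event whose limiting probability tends to zero as $K\to\infty$.

The two bounds show that
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\{|R_n-\Lambda_n^+|>\epsilon\}=0\quad\text{for every }\epsilon>0.$$
By (15), $G>0$ outside a random ball, so weights $u_j\le1$ satisfy the constraint in (7) there automatically. Consequently, almost surely, $\Lambda^K(\Pi_K,\theta,A)=\Lambda_\theta$ for all large $K$. In particular $\Lambda_\theta$ is finite, and (16) proves (i).

**Proof of (ii).** Only finitely many weights enter the constraint at each $t$. Hence $\Lambda_\theta=0$ if and only if $G\ge-\theta$ everywhere. This always holds when $\nu=0$. By (14), it fails with positive probability when $\nu\ne0$.

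**Proof of (iii).** We use Alexandrov's device of mapping a contact set by the gradient. For fixed $s$, the function $t\mapsto G(s+t)-G(s)-\nabla G(s)'t$ has the same form as $G$. Each point $(a,\tau)$ is replaced by whichever of $\pm(a,\tau-a's)$ has a positive second coordinate. This map preserves the intensity, because $\nu$ is symmetric. Let $\mathcal T$ be the set of points at which $G$ is differentiable and lies everywhere above its tangent plane. It follows that
$$\mathbb P\{s\in\mathcal T\}=\mathbb P\{G\ge0\}=\mathbb P\{\Lambda_0=0\}\quad\text{for every }s.$$

By (15), for each $y$ the function $G(t)-y't$ has a minimizer $s(y)$. These minimizers are bounded for bounded $y$, and $s(y)=H^{-1}y+o(\|y\|)$ as $\|y\|\to\infty$. A minimizer cannot lie on one of the hyperplanes, where $G$ has a concave kink. It is unique for almost every $y$, since the convex conjugate of $G$ is differentiable almost everywhere.

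Thus $\nabla G$ maps $\mathcal T$ onto $\mathbb R^m$, with exactly one preimage for almost every $y$. On each cell cut out by the hyperplanes, $\nabla G$ is affine with Jacobian matrix $A$. Writing $|\cdot|$ for Lebesgue measure, we obtain almost surely, as $R\to\infty$,
$$\det A\cdot|\mathcal T\cap B(0,R)|=|\{y:s(y)\in B(0,R)\}|=(1+o(1))\det H\cdot|B(0,R)|.$$
Divide by $|B(0,R)|$ and take expectations. Fubini's theorem and bounded convergence give (iii). ∎

### A.6 Proof of Theorem 4

Sufficiency is Theorem 1(c). For $r=2$, necessity follows from Theorem 3 along a subsequence on which $n^2\eta_n$ converges. Let $r>2$, and put $s_n=n^{-1/(2r-3)}$ and $\theta_n=\eta_n/s_n^r$. Then $ns_n\to\infty$.

Choose $z\in\mathcal C$ with $f(z)>0$, and let $e=a(z)/\|a(z)\|$. By (13), for small $s$ we have $\psi(se,X)\le-cs$ with probability at least $cs$. Lemma 2(i) gives $|\psi(se,X)|\le Cs$ and $\mathbb E|\psi(se,X)|\le Cs^2$. Hence the variance $\sigma^2(s)$ of $\psi(se,X)$ lies between $cs^3$ and $Cs^3$. Define
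$$\zeta_i(s)=\frac{\Psi(se)-\psi(se,X_i)}{\sqrt n\,\sigma(s)},\qquad \beta_n(s)=\frac{\sqrt n\{\Psi(se)+\eta_n\}}{\sigma(s)}.$$
By (8), feasible vectors satisfy $\zeta(s)'u\le\beta_n(s)$. Moreover,
$$|\zeta_i(s)|\le C(ns)^{-1/2},\qquad \mathbb E|\zeta_i(s)|\le C(s/n)^{1/2},\qquad \beta_n(\delta s_n)\le C(\delta^{r-3/2}+\theta_n\delta^{-3/2}) \tag{17}$$
for $0<\delta\le1$.

Suppose $s\to0$ and $ns\to\infty$. The first bound in (17) gives $\sum_i\zeta_i(s)\xrightarrow{d}N(0,1)$ and $\|\zeta(s)\|\xrightarrow{p}1$. The second gives $\zeta(s)'(\hat u-\mathbf 1)=O_p(\sqrt s)$. If $\theta_n$ is bounded along a subsequence, then so is $\beta_n(s_n)$. Lemma 1(iii) with $s=s_n$ then shows that Wilks' theorem fails.

Now let $\theta_n\to0$ and fix an integer $k$. Choose $\delta_n\to0$ so slowly that $n\delta_n^ks_n\to\infty$ and $\theta_n\delta_n^{-3k/2}\to0$. At each scale $s=\delta_n^js_n$, $1\le j\le k$, we have $\beta_n(s)\to0$. By (17), the sums $\sum_i\zeta_i$ at two scales $s<\tilde s$ have covariance at most $C(s/\tilde s)^{1/2}$ in absolute value. The $k$ sums therefore converge jointly to independent standard normal variables $N_1,\dots,N_k$.

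By Lemma 1(ii), w.p.a.1 $R_n$ is bounded below by a variable that converges in law to $c\min(y^2,y)$, where $y=\max_{j\le k}(N_j)_+$. Letting $k\to\infty$ gives $R_n\xrightarrow{p}\infty$. ∎

## References

[1] Barden, D. and H. Le (1997) Some consequences of the nature of the distance function on the cut locus in a Riemannian manifold, *Journal of the London Mathematical Society*, 56, 369-383.

[2] Bharath, K., Le, H., Wood, A. T. A. and X. Yan (2024) Empirical likelihood for Fréchet means on open books, arXiv:2412.18818.

[3] Bhattacharya, R. and V. Patrangenaru (2005) Large sample theory of intrinsic and extrinsic sample means on manifolds II, *Annals of Statistics*, 33, 1225-1259.

[4] Blanchard, M. and A. Q. Jaffe (2025) Fréchet mean set estimation in the Hausdorff metric, via relaxation, *Bernoulli*, 31, 432-456.

[5] El Barmi, H. (1996) Empirical likelihood ratio test for or against a set of inequality constraints, *Journal of Statistical Planning and Inference*, 55, 191-204.

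[6] Eltzner, B. and S. F. Huckemann (2019) A smeary central limit theorem for manifolds with application to high-dimensional spheres, *Annals of Statistics*, 47, 3360-3381.

[7] Hebda, J. J. (1987) Parallel translation of curvature along geodesics, *Transactions of the American Mathematical Society*, 299, 559-572.

[8] Hotz, T. and S. F. Huckemann (2015) Intrinsic means on the circle: Uniqueness, locus and asymptotics, *Annals of the Institute of Statistical Mathematics*, 67, 177-193.

[9] Hotz, T., Le, H. and A. T. A. Wood (2024) Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds, *Probability Theory and Related Fields*, 189, 1219-1246.

[10] Itoh, J. and M. Tanaka (2001) The Lipschitz continuity of the distance function to the cut locus, *Transactions of the American Mathematical Society*, 353, 21-40.

[11] Kurisu, D. and T. Otsu (2026) Empirical likelihood for manifolds, *Journal of the Royal Statistical Society, Series B*, 88, 91-119.

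[12] Liang, H. and J. Chen (2023) Global consistency of empirical likelihood, arXiv:2303.16410.

[13] Lytchak, A. and S. F. Huckemann (2025) Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold, arXiv:2508.00747.

[14] Miyazaki, R. (2026) Inference for Fréchet mean sets, arXiv:2610.18646.

[15] Owen, A. B. (1990) Empirical likelihood ratio confidence regions, *Annals of Statistics*, 18, 90-120.

[16] Owen, A. B. (2001) *Empirical Likelihood*, CRC Press.

[17] Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press.

[18] Schötz, C. (2022) Strong laws of large numbers for generalizations of Fréchet mean sets, *Statistics*, 56, 34-52.

[19] van der Vaart, A. W. and J. A. Wellner (1996) *Weak Convergence and Empirical Processes*, Springer.
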